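# Generally Influential Training Data Can Exist in Diffusion Ensembles but Not in a Single Exact Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribution with encoded ensembles finds training images that rank as influential for many unrelated samples. We ask whether one training point among $N$ can really change almost every sample, and answer the question for exactly trained diffusion models. For a single model it cannot. In any dimension and for any bounded training set, deleting a point moves a typical sample by at most $N^{-1+o(1)}$, and this exponent is optimal. For the ideal ensemble that encoded ensembles approximate, the answer is reversed. We construct training sets in which each of $\Omega(N)$ points, when ablated alone, moves 99% of samples by a constant distance. Ensembling can therefore create the influence that it is used to measure.

## 1 Introduction

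Dai and Gifford [1] measure the influence of a training point by regenerating a sample, from the same exogenous noise, with a model that has not seen the point. To avoid retraining, they average diffusion models trained on different splits and ablate the members that saw it. Searching whole training sets with an approximation of this measure, they noticed that certain images recur among the top attributions of different samples. They called these images "generally influential".

Such images might reflect the data, the approximation, or the ensemble. Comparing distributions does not settle the matter. Deleting one of $N$ points changes the output law of an exact model by at most $1/N$ in total variation, but, as [1] points out, samples could be rearranged while their law is preserved. We therefore ask: *with no training error and no approximation, can a training point be generally influential?* We show that the answer depends on whether the model is an ensemble.

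### 1.1 Related work

A sequel to [1] reports that measured influence decays as a power of the training set size [2]. We prove a power law for typical samples of a single exact model, and show that none holds for ensembles in the worst case.

The sampler of Ho et al. [3] is, in continuous time, Eldan's stochastic localization [4,5,6]. Driving two such processes with one Brownian motion goes back to [4] and is central to [7]. The closest stability result we know is that of Alberts, Xu and Ye [8]: on a fixed compact set, the resulting distance between measures is topologically equivalent to the Wasserstein distance. Quantitative results have used log-concavity [7,9] or a Lipschitz drift run for a bounded time [10]. For arbitrary data, Grönwall's inequality loses a factor exponential in time. This is too much, since a high dimensional sample can remain undecided until a time of order $\log N$.

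We borrow from [9,11] the idea of controlling the process by the time integral of its covariance norm. We also use Duncan's relation between information and estimation error [12], in a pathwise form as in [13].

Soloff, Barber and Willett [14] show that bagging makes any bounded Hilbert-valued algorithm stable to the deletion of an average point. This applies to each evaluation of an ensemble's denoiser. We show that it does not extend to the generated samples. Score ensembles are also studied in [15], and smoothed empirical scores are shown to produce barycenters of training points in [16].

### 1.2 Our Contributions

1. We prove that a single exact model has no generally influential point, with a dimension-free bound whose exponent is optimal. The bound also covers groups of points, and limits how many points can influence one sample.
2. We prove that the ideal ensemble of [1] can have $\Omega(N)$ generally influential points. Ablating any one of them changes even the output distribution almost completely.
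3. We show that this change in distribution requires sampling down to a polynomially small noise level, and that a polynomially small level suffices.

## 2 Methods

### 2.1 Preliminaries

A training set is a list $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$, with repetitions allowed. We write $[N]=\{1,\dots,N\}$ and $L=\log N$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Limits are taken as $N\to\infty$, uniformly in the data and the dimension. All proofs are in Appendix A.

### 2.2 We model training by the exact minimizer of the denoising loss

Let $t$ be the signal-to-noise ratio, so that the noise level is $t^{-1/2}$. Give point $i$ the *logit* $\ell_i=\langle y,x_i\rangle-t|x_i|^2/2$. On a split $S\subseteq[N]$, the minimizer of the denoising loss at the noisy input $y/t$ is

$$a_S(y,t)=\frac{\sum_{i\in S}e^{\ell_i}x_i}{\sum_{i\in S}e^{\ell_i}},\qquad a_\emptyset=0 .$$

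Given a denoiser $a$ and a standard Brownian motion $B$, the sampler solves

$$dy_t=a(y_t,t)\,dt+dB_t,\qquad y_0=0, \tag{1}$$

and outputs $y_T/T$. This is the continuous time form of the sampler used in [1,3], after a deterministic change of variables [5]. The exogenous noise is $B$.

### 2.3 Retraining and ablation are run on the same exogenous noise

The *single model* uses $a_{[N]}$. Its sample $Y=\lim_{T\to\infty} y_T/T$ is a uniformly random training point. Retraining without a set $J$ gives the denoiser $a_{[N]\setminus J}$ and, with the same $B$, the counterfactual $Y^{-J}$. We write $Y^{-j}$ when $J=\{j\}$.

The *ideal ensemble* uses $a^{\mathrm e}=\mathbb E_S[a_S]$, where $S$ is a uniformly random subset of $[N]$. Predicted noise is an affine function of the denoiser, so this is the ensemble $f_e$ of [1] with exactly trained members. Ablating $j$ conditions on $j\notin S$, which gives the ideal ensemble of the remaining points. We write $Z_T$ and $Z_T^{-j}$ for the two outputs.

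We call a point *generally influential* if, with probability close to one over $B$, its removal moves the sample by a distance that does not shrink with $N$.

## 3 Results

### 3.1 A single exact model has no generally influential training point

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every training set with $N\ge3$ and every $\alpha\in[0,1]$, there is an event $\mathcal G$ of probability at least $1-CL^{-1/8}$ such that, for every $J\subsetneq[N]$,*

$$\Pr\big(\mathcal G\cap\{|Y-Y^{-J}|>N^{-\alpha}\}\big)\le |J|\,N^{\sqrt\alpha-1}e^{CL^{15/16}} .$$

*On the other hand, for the training set $x_i=i/N$ in $\mathbb R$, some $j$ has $\Pr(|Y-Y^{-j}|\ge1/N)\ge1/2$.*

Fix $\gamma\in(0,1)$. The theorem shows that each of the following holds with probability $1-o(1)$.

1. Deleting a given point moves the sample by at most $N^{-1+\gamma}$. The exponent $1$ cannot be improved.
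2. Deleting a given group of at most $N^{1-\gamma}$ points moves the sample by at most $N^{-\gamma^2/2}$.
3. At most $N^{\sqrt\alpha+o(1)}$ points individually move the sample by more than $N^{-\alpha}$. In particular, only $N^{o(1)}$ points move it by a constant.

The third statement follows by summing over singletons and applying Markov's inequality.

The proof has two parts. A $\chi^2$-divergence between the factual and counterfactual posteriors grows no faster than the norm of the posterior covariance allows. That norm is limited in turn because the sampler has only $\log N$ nats of information to reveal.

### 3.2 The ideal ensemble can have linearly many generally influential points

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $N$. There are a training set in the unit ball of $\mathbb R^N$, a unit vector $v$, and a set of at least $\kappa N$ indices, called targets, such that*

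$$\Pr\big(\langle Z_T,v\rangle\ge\kappa\ \text{ for all }T\ge N^{400}\big)\ge1-\delta$$

*and, for every target $j$,*

$$\Pr\big(\langle Z_T^{-j},v\rangle\le-\kappa\ \text{ for all }T\ge N^{400}\big)\ge1-\delta .$$

Each target thus moves the sample by at least $2\kappa$ with probability at least $1-2\delta$. On the same data, retraining a single model without that target moves a typical sample by at most $N^{-1+o(1)}$.

The mechanism is that members disagree. The sample first settles near one training point. Members that never saw this point keep pulling toward a distant cluster. We arrange the cluster so that their attention sweeps through $\Omega(N)$ of its points in turn. Each point adds a small amount to one coordinate of the sample, and the sign of the total decides a final large move. Removing any target flips that sign.

Adding members does not remove the effect. Fix $N$ and $T\ge N^{400}$, and give the points random distinct codes of length $n=2h$ and weight $h$, as in [1]. As $n\to\infty$, the empirical distribution of the splits tends in probability to the uniform one. The full and ablated denoisers then converge uniformly, and by Girsanov's theorem their output laws converge in total variation. So at time $T$, with $2\delta$ in place of $\delta$, the conclusion holds for most sufficiently large encoded ensembles.

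### 3.3 The change in distribution requires a polynomially small noise level

**Theorem 3.** *For every training set and every $T>0$,*

$$\sum_{j=1}^N d_{\mathrm{TV}}\big(\mathrm{Law}(Z_T),\mathrm{Law}(Z_T^{-j})\big)^2\le T/4 .$$

This follows quickly from the stability of bagging [14]. It shows that the conclusion of Theorem 2, with $\delta\le1/4$, forces $T\ge\kappa N$. The signal-to-noise ratio at which linearly many points can each change the output law is therefore $N^{\Theta(1)}$.

## 4 Discussion

Ensemble ablation gives an exact counterfactual for the ensemble. Our results show that it can differ greatly from the counterfactual for a single model, even with exact training and unlimited members. A single exact model cannot have its samples rearranged by a small deletion. An ensemble can depend on the same $\Omega(N)$ points for almost every sample.

### 4.1 Limitations and Future work

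Our theorems concern exact denoisers and the continuous time stochastic sampler. They do not cover trained networks or deterministic samplers. The training set in Theorem 2 is engineered, and its noise level is far below those used in practice. We do not claim that its mechanism explains the images found in [1], where the ensembles have about $\log N$ members.

We have not optimized the exponent 400, and the true exponent is open. We also do not know whether $\sqrt\alpha$ in Theorem 1 is optimal for $0<\alpha<1$.

### 4.2 Statement on Broader Impact

Influence scores may be used to assign credit for generated work. A score obtained by ablation should be read as a statement about the ensemble that produced it, and not assumed to transfer to another model trained on the same data.

## Appendix

## A Proofs

### A.1 Theorem 1

We may assume that $N$ is large. Along the single model's trajectory, let $p_i=e^{\ell_i}/\sum_m e^{\ell_m}$. Let $a_t$ and $A_t$ be the mean and covariance of the data under $p$. We use two standard facts [4,5,6]. First,

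$$dp_i=p_i\langle x_i-a_t,dB_t\rangle,\qquad da_t=A_t\,dB_t .$$

Second, we may realize $y_t=tx_k+W_t$, with $k$ uniform on $[N]$ and $W$ an independent Brownian motion. Then $p$ is the posterior of $k$, $Y=x_k$, and $dB=dW+\Delta_t\,dt$, where $\Delta_t=Y-a_t=\int_t^\infty A\,dB$.

Put $Q_t=\int_0^t|\Delta_s|^2ds$ and $M_t=\int_0^t\langle\Delta,dW\rangle$. Itô's formula gives $M_t+Q_t/2=L+\log p_k(t)\le L$. Together with the Itô isometry, this yields

$$Q_\infty\le2L+2|M_\infty|,\qquad \mathbb EM_\infty^2=\mathbb EQ_\infty=\mathbb E\!\int_0^\infty\!\operatorname{tr}A_t\,dt=\mathbb E\!\int_0^\infty\! t\operatorname{tr}A_t^2\,dt\le2L. \tag{2}$$

Write $I_t=\int_0^t\|A_s\|\,ds$.

**Lemma 1.** *If $e\le T\le N^3$, then $I_T\le\sqrt{2L\log T}+CL^{15/16}$ with probability at least $1-CL^{-1/8}$.*

*Proof.* Choose a progressively measurable unit top eigenvector $u_t$ of $A_t$. Set

$$G_t=t^{-1}u_tu_t^\top\mathbf 1_{[1,T]}(t),\qquad g_t=\int_t^\infty G\,dB,\qquad H_t^A=\int_0^t sA_s\,dB_s,$$

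and define $H^G$ in the same way. For a continuous martingale $m$ we have $\int_0^s(m_s-m_t)\,dt=\int_0^s t\,dm_t$. Apply Itô's formula in $s$ to $\int_0^s\langle m_s-m_t,m'_s-m'_t\rangle\,dt$, with $m,m'$ chosen from $\int A\,dB$ and $\int G\,dB$, and let $s\to\infty$. This gives

$$\int_0^\infty\langle\Delta_t,g_t\rangle\,dt=\int_1^T\|A_t\|\,dt+R_1+R_2,\qquad\int_0^\infty|g_t|^2dt=\log T+2R_3,$$

where

$$R_1=\int\langle H^A,G\,dB\rangle,\qquad R_2=\int\langle H^G,A\,dB\rangle,\qquad R_3=\int\langle H^G,G\,dB\rangle .$$

By (2), $\mathbb ER_1^2\le\int_1^\infty t^{-2}\int_0^ts^2\,\mathbb E\operatorname{tr}A_s^2\,ds\,dt\le2L$. Since $\mathbb E|H_t^G|^2\le t$, we have $\mathbb ER_3^2\le\log T$.

For $R_2$, let $\Gamma=\sup_{t\ge1}|H^G_t|^2/t$. The Burkholder–Davis–Gundy inequality has dimension-free constants and gives $\mathbb E\sup_{s\le t}|H_s^G|^4\le Ct^2$. Summing over dyadic intervals of $[1,T]$ gives $\mathbb E\Gamma^2\le CL$. The quadratic variation of $R_2$ is at most $\Gamma\int t\|A_t\|^2dt$. Hence $\mathbb E|R_2|\le C(2L\,\mathbb E\Gamma)^{1/2}\le CL^{3/4}$.

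So $|M_\infty|,|R_1|,|R_2|,|R_3|\le L^{7/8}$ with probability at least $1-CL^{-1/8}$. On this event, Cauchy–Schwarz and $I_1\le1$ give

$$I_T\le1+\sqrt{(2L+2L^{7/8})(\log T+2L^{7/8})}+2L^{7/8}.$$

This implies the claim. ∎

Fix a nonempty $J\subsetneq[N]$. Let $q$ be the posterior along the counterfactual trajectory, and $a'$ its mean. Put $R=\sum_{i\notin J}q_i^2/p_i=1+\chi^2(q\|p)$.

**Lemma 2.** *For $0<\epsilon\le1/10$ and $I^*\ge0$,*

$$\Pr(I_T\le I^*,\ R_T>1+3\epsilon)\le\frac{4|J|}{\epsilon N}\,e^{(1+5\epsilon)I^*/2}.$$

*Proof.* By Itô's formula, $q_i^2/p_i$ has drift equal to itself times

$$-|x_i-a'|^2+\tfrac12|x_i-a|^2+\tfrac12|x_i-2a'+a|^2=|a-a'|^2 .$$

Thus $R$ has drift $R|a-a'|^2$.

Let $\rho=\sum_{j\in J}p_j$. Let $\tilde p$ be $p$ conditioned on the complement of $J$, with mean $\tilde a$, and put $b=a-\tilde a$. Then $d\rho=(1-\rho)\langle b,dB\rangle$. Define

$$U=R-\frac1{1-\rho}=\frac{\chi^2(q\|\tilde p)}{1-\rho}\ge0,\qquad U_0=0 .$$

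The covariance under $\tilde p$ is at most $A/(1-\rho)$, so Cauchy–Schwarz gives $|\tilde a-a'|^2\le\|A\|U$.

Set $\rho_*=\epsilon e^{-(1+5\epsilon)I^*/2}$. We may assume that $\rho_0=|J|/N<\rho_*$, since otherwise the claimed bound exceeds one. Let $t_*$ be the first time that $\rho\ge\rho_*$ or $U\ge\epsilon$, capped at $T$. Up to $t_*$ we have $R\le1+3\epsilon$. Since $1/(1-\rho)$ has nonnegative drift, the drift of $U$ up to $t_*$ is at most

$$(1+3\epsilon)\big[(1+\epsilon)\|A\|U+(1+\epsilon^{-1})|b|^2\big]\le(1+5\epsilon)\|A\|U+2\epsilon^{-1}|b|^2 .$$

Also $(1-\epsilon)^2\,\mathbb E\int_0^{t_*}|b|^2dt\le\mathbb E\rho_{t_*}^2\le\rho_*\rho_0$. Therefore

$$\mathbb E\big[U_{t_*}e^{-(1+5\epsilon)I_{t_*}}\big]\le3\epsilon^{-1}\rho_*\rho_0 .$$

If $R_T>1+3\epsilon$, then $U_{t_*}\ge\epsilon$ or $\rho_{t_*}\ge\rho_*$. By Markov's inequality, the probability in the lemma is at most $3\epsilon^{-2}\rho_*\rho_0e^{(1+5\epsilon)I^*}+\rho_0/\rho_*$. This equals the stated bound. ∎

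#### The upper bound

Let $r=N^{-\alpha}$ and $T=64L/r^2$. By Lemma 1, the event $\mathcal G=\{I_T\le I^*\}$ has the required probability for $I^*=2\sqrt\alpha L+CL^{15/16}$.

Given $k$, we have

$$\mathbb E\,p_i(T)\le\mathbb E\sqrt{p_i(T)/p_k(T)}=e^{-T|x_i-x_k|^2/8}.$$

So the expected mass of $p(T)$ farther than $r/2$ from $Y$ is at most $1/N$. The same holds for $q(T)$ and $Y^{-J}$. Outside an event of probability $8/N$, both masses are below $1/4$. In that case $|Y-Y^{-J}|>r$ forces $d_{\mathrm{TV}}(p(T),q(T))>1/2$, and hence $R_T>2$. Lemma 2 with $\epsilon=1/(10L)$ completes the bound.

#### The lower bound

Translating all data by $z$ changes the solution of (1) to $y_t+tz$. For $x_i=i/N$, this gives $Y^{-1}=Y^{-N}+1/N$ almost surely. At least one of these two grid points differs from $Y$, so one of $j=1,N$ has the stated property. ∎

### A.2 Theorem 2

We work in the ball of radius 2. Halving the data halves the outputs and multiplies times by 4, which does not affect the argument.

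Let $u,v,f_1,f_2,f_3,e_1,e_2,\dots$ be orthonormal. Let $\Pi$ project onto the first five of these vectors, and put $f=(f_1+f_2+f_3)/3$. The training set has two parts:

- *Anchors* $z_g=e_g+f$, each repeated $K$ times.
- A *core* of points in the range of $\Pi$, each of norm at most $1/100$.

A split misses a given anchor with probability $w=2^{-K}$. Along the ensemble's trajectory, define

$$V_t=\frac{\Pi y_t-(1-w)tf}{w},\qquad\psi(c)=\frac{|c|^2/2-(1-w)\langle f,c\rangle}{w}.$$

The logit of a core point $c$ is then $w(\langle V_t,c\rangle-t\psi(c))$. Let $\bar c_t$ be the ideal ensemble denoiser of the core alone, evaluated at $(y_t,t)$. Put $\hat V_t=\int_0^t\bar c_s\,ds$.

#### An anchor captures the sample

**Lemma 3.** *For every $\delta\in(0,1)$ there are $K$, $\mu>0$ and $D\ge1$ such that the following holds for large $N$. For any such training set with $N$ or $N-1$ points, of which between $\mu N/2$ and $2\mu N$ are in the core, with probability at least $1-\delta$,*

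$$|V_t-\hat V_t|\le DL(1+t/L^2)^{2/3}+N^{-20}t\qquad\text{for all }t\ge0. \tag{3}$$

*Proof.* Let $p$ and $a$ be the single model's posterior and mean at the current state. Let $P_g$ be the total mass of anchor $g$, and $P_0$ that of the core. There are six exceptional events below, and we make each have probability at most $\delta/8$. A parameter $\epsilon\le1/10$ is fixed in Step 3. It depends only on $\delta$, and is chosen before $K$ and $\mu$.

*Step 1: comparing denoisers.* Write $p(S)=\sum_{i\in S}p_i$. For nonempty $S$,

$$a_S-a=p(S)^{-1}\sum_i(\mathbf 1_{i\in S}-\tfrac12)\,p_i\,(x_i-a).$$

By Chebyshev's inequality, $\Pr(p(S)<1/4)\le4\sum p_i^2$. Splitting on this event gives, with an absolute constant,

$$|a^{\mathrm e}-a|^2\le C\sum_ip_i^2. \tag{4}$$

*Step 2: an anchor takes the lead.* Let $t_0$ be the first time that some $P_g\ge1-\epsilon$ or $P_0\ge1/2$. Before $t_0$ we have $|x_i-a|\ge\epsilon$ for every $i$. This follows from the $e_g$ coordinate for anchors, and from the $f_1$ coordinate for core points.

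First run the single model. Since $\operatorname{tr}A\ge\epsilon^2$ before $t_0$, (2) gives $\mathbb Et_0\le2L/\epsilon^2$. The martingale $P_0$ reaches $1/2$ with probability at most $6\mu$. The process $\sum p_i^2$ has drift $\sum p_i^2|x_i-a|^2$ and is at most $1/K+P_0$. Hence

$$\mathbb E\int_0^{t_0}\sum_ip_i^2\,dt\le\epsilon^{-2}(1/K+3\mu).$$

Now stop both samplers at the earlier of $t_0$ and $16L/(\delta\epsilon^2)$. By (4), Girsanov's theorem and Pinsker's inequality, their path laws are within $C\epsilon^{-1}(1/K+3\mu)^{1/2}$ in total variation. Take $K\ge10$ large and $\mu$ small. Then, under the ensemble as well, some anchor $g$ reaches $P_g=1-\epsilon$ at a time $t_0=O(L)$, outside exceptional events.

*Step 3: the anchor keeps the lead.* Put $\Lambda=\log(P_g/(1-P_g))$. Let $z$ be $z_g$ minus the posterior mean of all other points. Its $e_g$ coordinate is one, so $|z|\ge1$. Under the ensemble, Itô's formula gives

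$$d\Lambda=\langle z,dB\rangle+\big(\tfrac12|z|^2+\langle z,a^{\mathrm e}-z_g\rangle\big)dt .$$

By (4), there is an absolute $\Lambda_0$ such that $|a^{\mathrm e}-z_g|\le1/4$ whenever $\Lambda\ge\Lambda_0$ and $K$ exceeds an absolute constant. The drift is then at least $|z|^2/4$.

A continuous local martingale $m$ started at zero satisfies $m+\langle m\rangle/8>-x$ at all times, except with probability $e^{-x/4}$. Choose $x$ with $e^{-x/4}=\delta/8$, and choose $\epsilon$ so that $\Lambda_{t_0}\ge\Lambda_0+x+1$. Outside an exceptional event,

$$\Lambda_t\ge\Lambda_0+(t-t_0)/8\qquad\text{for all }t\ge t_0 .$$

*Step 4: the other members attend to the core.* A split containing a copy of $z_g$ has $|a_S-z_g|\le2Ke^{-\Lambda}$. Consequently $|y_t-B_t-tz_g|\le2wt+O(L)$. By the exponential martingale inequality and a union bound, $|\langle B_t,x_i\rangle|\le t/100+O(L)$ for all $i$ and $t$, outside an exceptional event.

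The squared distance from $z_g$ is $2$ for other anchors and at most $1.4$ for core points. So every core logit exceeds the logit of every other anchor by at least $t/4-O(L)$.

Whether a split contains $z_g$ is independent of which core points it contains. It contains none with probability at most $2^{-\mu N/2}$. Thus

$$|a^{\mathrm e}-(1-w)z_g-w\bar c_t|=O\big(\min\{1,e^{-t/8+O(L)}\}+2^{-\mu N/2}\big).$$

Integrating and projecting gives

$$V_t-\hat V_t=w^{-1}\Pi B_t+O(L+2^{-\mu N/2}t).$$

By Brownian scaling, $\sup_t|\Pi B_t|/(L(1+t/L^2)^{2/3})$ is finite and has a law independent of $N$. This proves (3) for large $D$. ∎

#### Construction of the core

Fix $K,\mu,D$ from Lemma 3. Constants in $O(\cdot)$ may now depend on $\delta$. Set

$$\lambda=1/L,\quad F=1/(120L),\quad\eta=N^{-5},\quad m_0=\lceil L^2\rceil,\quad M=\lfloor\mu'N\rfloor .$$

The constants $\mu'\le\min(\mu/4,1/50)$ and $\phi\le1/200$ will be chosen small in Stage 1.

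Adding $\beta f_k$ to a point orthogonal to $f_k$ changes $w\psi$ by $\beta^2/2-(1-w)\beta/3$. This function of $\beta$ is invertible near zero. We use it to prescribe $\psi$ at each of the following points.

1. **Track.** Let $c(\xi)=\lambda\xi u+\beta(\xi)f_1$, with
$$\psi(c(\xi))=\lambda^2(\xi^2/2-F\xi).$$
Then $c(0)=0$ and $\beta'=O(\lambda^2)$. Include $m_0$ copies for each $\xi\in\{1/m_0,2/m_0,\dots,1\}$.

2. **Counters.** For $1\le i\le M$, put $\gamma_i=i/M$. Include one copy of $s_i=c(1)+\eta\gamma_iu+\eta^2h_iv+\beta_if_2$, with
$$\psi(s_i)=\psi(c(1))+\eta\lambda\big((1-F)\gamma_i+F\gamma_i^2/2\big).$$
The *marks* $h_i=O(1)$ are defined below, and $\beta_i=O(\eta)$.

3. **Forks.** Include $m_0$ copies of each of $c_\pm=c(1)+d_\pm$, where $d_\pm=\phi(u\pm v)+\beta_*f_3$ and
$$\psi(c_\pm)=\psi(c(1))+\phi\lambda(1-F/4).$$
The same $\beta_*$ works for both signs, and $|\beta_*|\le\phi$.

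4. **Origin.** Use $\lfloor(1-\mu)N/K\rfloor$ anchors, and fill the training set up to $N$ points with copies of $0$. There are at least $\mu N/2$ such copies.

Set $h_i=0$ unless $\gamma_i\in[1/3,1/2]$. In that range, set $h_i=1$ for even $i$ and $h_i=-h_*$ for odd $i$. The counters with mark $1$ are the targets. There are at least $M/13$ of them.

For a uniform split, let $m(s)$ be the expected mark of its counter with $\gamma_i$ nearest to $s$. Count the mark as zero if the split has no counter. Define

$$\mathcal I=\int_{1/4}^{2/3}\frac{m(s)}{(1-s)^2}\,ds=\mathcal I_+-h_*\mathcal I_- .$$

Each counter is selected with probability $1/2$ on its own cell $|s-\gamma_i|<1/(2M)$. Hence $\mathcal I_\pm\in[1/30,4]$, and we can choose a bounded $h_*>0$ such that $\mathcal I=1/(8M)$.

A target has the largest mark, so ablating it never increases $m$. On the target's cell, the second nearest counter has mark at most zero. Both lie in a split with probability $1/4$. Ablation therefore lowers $m$ by at least $1/4$ on this cell, and gives $\mathcal I\le-1/(8M)$.

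We treat the two cases together. Put $\sigma=1$ for the full ensemble, and $\sigma=-1$ when a target is ablated. In both cases

$$\sigma\mathcal I\ge1/(8M). \tag{5}$$

From here on we assume (3), and the argument is deterministic.

#### Conventions

The *weight* of a core point is its coefficient in $\bar c_t$. We call a quantity *negligible* if it is $O(N^{-100})$ uniformly in time. Call a split *typical* if it contains:

- at least a third of the copies of the origin;
- a copy of every track point and of both forks;
- a counter with $\gamma_i\in[0.25,0.3]$ and one with $\gamma_i\in[0.55,0.6]$.

Atypical splits have negligible probability. So a set of points has negligible weight if, in every typical split, each of their logits trails some other logit by $\omega(L)$.

Superscripts denote coordinates. Let $\Omega_t$ be the total weight of the forks, integrated over $[0,t]$. Define

$$\tau=t/L^2,\qquad\theta=\hat V^u_t/(\lambda t)\ge0,\qquad\vartheta=(\theta-1+F)/F .$$

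Here $\theta$ measures progress along the track, and $\vartheta$ magnifies its final part.

#### Stage 1: the origin holds the weight until $t=L^4$

Suppose that $t\le L^4$ and $\int_0^t|\bar c_s|\,ds\le L$. Then $|V_t|\le3DL(1+\tau)^{2/3}$ and $\tau F\le\sqrt\tau$. The origin has logit zero. The other logits, divided by $w$, are at most

$$\begin{aligned}
\text{track: }&\ 7D(1+\tau)^{2/3}\xi-\tau\xi^2/2\le O(L^{2/3}),\\
\text{counters: }&\ 6D(1+\tau)^{2/3}-\tau/3\le C_D-\tau/4,\\
\text{forks: }&\ 6\phi DL(1+\tau)^{2/3}-\phi L\tau/2\le C_D\phi L,
\end{aligned}$$

where $C_D$ depends only on $D$.

Choose $\phi\le1/(4C_D)$. A typical split has at least $\mu N/6$ copies of the origin. So the track and forks have total weight $O(N^{-1/2})$. Up to a negligible term, the counters have weight at most $(6\mu'/\mu)e^{C_D-w\tau/4}$. Counters have norm at most $2\lambda$, and hence

$$\int_0^t|\bar c_s|\,ds\le o(1)+\frac{48\mu'e^{C_D}}{\mu w}L\le L/2$$

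for small $\mu'$. By continuity, the supposition holds up to $t=L^4$. At that time $\theta\le L^{-2}$ and $\Omega_t\le1$.

#### Three comparisons of logits

Let $t\ge L^4$. By (3),

$$|V_t-\hat V_t|/t\le\nu_t:=2D\lambda\tau^{-1/3}+N^{-20},$$

and $\nu_t\le\eta^3$ once $t\ge N^{45}$. The coordinates of the core points give

$$|V_t|/t=O(1),\qquad V_t^{f_1}/t=O(\lambda^2+\nu_t),\qquad V_t^{f_2}/t=O(\eta+\nu_t).$$

**(A) Track.** The logit of $c(\xi)$ is $w\tau\Phi(\xi)$, where

$$\Phi'(\xi)=\theta+F-\xi+O(\tau^{-1/3}+L^{-2}).$$

Counter logits are within $O(\eta t)$ of the logit of $c(1)$. We assign $\xi=1$ to the counters and $\xi=0$ to the origin. Put

$$\xi^*=\min(\theta+F,1),\qquad\epsilon_t=L^{1/2}\tau^{-1/3}+L^{-3/2}.$$

The error in $\Phi'$ and the grid spacing are both $o(\epsilon_t)$. So any point other than a fork with $|\xi-\xi^*|>\epsilon_t$ trails the grid point nearest $\xi^*$ by at least $w\tau\epsilon_t^2/4\ge wL^{5/3}/4$. These points have negligible weight.

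If $t\ge N^{45}$ and $\vartheta\ge1/5$, then $\Phi'\ge F/6$ on $[0,1]$. In that case all points with $\xi<1$ have negligible weight.

**(B) Counters.** For $t\ge N^{45}$, the logit of $s_i$ minus that of $c(1)$ is

$$wt\eta\lambda F\big[\gamma_i\vartheta-\gamma_i^2/2+O(\eta L^2)\big].$$

Compare with the counters that every typical split contains. It follows that the counters with nonzero marks have negligible weight whenever $\vartheta\le1/4$ or $\vartheta\ge2/3$.

**(C) Forks.** The logit of $c_\pm$ minus that of $c(1)$ is

$$w\big[\langle V_t,d_\pm\rangle-t\phi\lambda(1-F/4)\big]=wt\big[\phi\lambda F(\vartheta-3/4)+O(\nu_t+\eta^2+\Omega_t/t)\big].$$

#### Stage 2: the track delays the process until the noise is small

Let $t_1$ and $t_2$ be the first times after $L^4$ at which $\vartheta=1/4$ and $\vartheta=2/3$. While the forks have negligible weight, (A) gives

$$\frac{d\theta}{d\log t}=\frac{\bar c^u_t}{\lambda}-\theta=\min(F,1-\theta)+O(\epsilon_t). \tag{6}$$

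The first term of $\epsilon_t$ has integral $O(L^{-1/6})$ in $\log t$ over $[L^4,\infty)$. The second term is $o(F)$.

Suppose that $\Omega_t\le2+\eta^3t$ has held so far, and that $t\le t_2$. While $\theta\le1/2$, (C) shows that the forks trail $c(1)$ by at least $w\phi\lambda t/4$, so their weight is negligible. By (6), $\theta$ cannot reach $1/2$ before $t=N^{50}$. After that time the error in (C) is $O(\eta^2)$, so the forks stay negligible for $\vartheta\le2/3$. Hence $\Omega_t\le1+O(N^{-100}t)$, and the supposition persists up to $t_2$.

Before $t_2$ the main term in (6) is at least $F/3$. We conclude that

$$N^{50}\le t_1<t_2\le N^{361},$$

and that $\vartheta$ is increasing on $[t_1,t_2]$.

#### Stage 3: the counters write the sign of $\mathcal I$ into the $v$ coordinate

On $[t_1,t_2]$, all but negligible weight lies on $c(1)$ and the counters. So $\bar c^u_t=\lambda+O(\eta)$, and

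$$\frac d{dt}\big[t(1-\vartheta)\big]=\frac{1-\bar c_t^u/\lambda}{F}=O(\eta L^2).$$

Put $s(t)=1-3t_1/(4t)$. It follows that $\vartheta=s(t)+O(\eta L^2)$ and $t_2=(9/4+O(\eta L^2))\,t_1$.

Suppose that $s(t)$ is at least $N^{-3}$ from every multiple of $1/(2M)$. Then the numbers $\gamma_is(t)-\gamma_i^2/2$, together with $0$, differ pairwise by at least $N^{-4}$. This dominates the error in (B). Each typical split therefore gives all but negligible weight to its counter nearest $s(t)$, and

$$\bar c^v_t=\eta^2m(s(t))+O(N^{-100}).$$

The remaining times have measure $O(t_1N^{-2})$, and during them $\bar c^v_t=O(\eta^2)$. Changing variables from $t$ to $s$ gives

$$\hat V^v_{t_2}-\hat V^v_{t_1}=\tfrac34\eta^2t_1\big(\mathcal I+O(N^{-2})\big).$$

By (B) and the bound on $\Omega$,

$$\hat V^v_{t_1}=O(1+\eta^2N^{45}+N^{-100}t_1)=O(\eta^2t_1N^{-2}).$$

Using (5) and $M\le N/50$, we obtain

$$\sigma\hat V^v_{t_2}\ge\eta^2t_2/N. \tag{7}$$

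#### Stage 4: the forks amplify the sign

Let $t\ge t_2$. While $\vartheta\ge1/5$, (A) puts all but negligible weight on $c(1)$, the counters and the forks. All of these have $u$ coordinate at least $\lambda$. So $\theta$ is increasing whenever $\vartheta=2/3$, and $\vartheta\ge2/3$ holds forever. By (B), counters with nonzero marks stay negligible.

Each of these points $c$ satisfies $\langle c,d_\sigma\rangle\ge\phi\lambda-O(\eta^2)$. For the opposite fork, this holds because $\langle d_+,d_-\rangle=\beta_*^2\ge0$. Therefore

$$\langle\hat V_t,d_\sigma\rangle-t\phi\lambda(1-F/4)$$

has derivative at least $\phi\lambda F/5$. At $t_2$ it is at least $-t_2\phi\lambda F/11$. For $t\ge2t_2$ it thus exceeds $t\phi\lambda F/20$. By (C), all but negligible weight then lies on the forks.

It remains to identify the fork. As long as $\sigma\hat V_t^v\ge\eta^2t/N^2$, the logit of $c_\sigma$ exceeds that of $c_{-\sigma}$ by

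$$2w\phi\,\sigma V^v_t\ge w\phi N^{-12}t .$$

So $c_{-\sigma}$ has negligible weight. Under this condition, $\sigma\bar c_t^v\ge-O(N^{-100})$ on $[t_2,2t_2]$, and $\sigma\bar c^v_t\ge\phi-O(N^{-100})$ afterwards. By (7), the condition holds at $t_2$ and never fails.

Hence, for all $T\ge4t_2$,

$$\sigma\langle y_T/T,v\rangle=w\,\sigma V_T^v/T\ge w\phi/3 .$$

After halving the data, the theorem follows with $\kappa=\min(w\phi/6,\ \mu'/14)$. ∎

### A.3 Theorem 3

Let $\chi_j(S)=1$ if $j\in S$, and $\chi_j(S)=-1$ otherwise. At every $(y,t)$,

$$a^{\mathrm e}-\mathbb E[a_S\mid j\notin S]=\mathbb E[\chi_j(S)\,a_S].$$

The $\chi_j$ are orthonormal and $|a_S|\le1$. By Bessel's inequality, the squared norms of these differences sum to at most one. This is the bagging stability phenomenon of [14], for our distribution of splits.

By Girsanov's theorem, the relative entropies of the full path law on $[0,T]$ with respect to the $N$ ablated path laws sum to at most $T/2$. Pinsker's inequality finishes the proof. ∎
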